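# A Complexity Dichotomy for Repairing General Game Descriptions by Removing Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

A faulty game can often be repaired by forbidding some moves of designated players. We ask when such a repair can make every play satisfy a given temporal requirement, allowing any number of new rules and a fixed number of new fluents. For **every** fixed regular requirement on terminating plays, including every LTLf formula, we prove that the existence of a repair is in P or NP-complete on explicit game graphs. On ground GDL descriptions it is in EXPTIME or NEXPTIME-complete. When new fluents are allowed, we assume that the initial state is never revisited. When they are not, two conditions on the minimal automaton decide which case applies. The dichotomy extends to all ω-regular requirements if new fluents are updated from the current state alone.

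Our method turns a single game in which a memory bound matters into a hardness proof. It also classifies bounded-memory synthesis in turn-based graph games with silent edges. For every ω-regular objective and every k, either k memory states always suffice, or it is NP-hard to distinguish games won without memory from games that cannot be won with k states.

## 1 Introduction

In general game playing, the rules of a game are supplied as a logic program in the Game Description Language, GDL (Genesereth, Love, and Pell 2005). Like other programs, these descriptions contain mistakes. A play may get stuck, continue forever, or violate a constraint that the designer had in mind.

He et al. (2025) introduced the problem of repairing such descriptions automatically. Their requirements are written in the bounded-horizon logic GTL (Thielscher and Voigt 2010), and they show that finding a cheapest repair is $F\Delta_3^P$-complete. They propose two further questions: how to repair against richer logics such as LTLf, and which fragments of the problem are easier.

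We answer both questions for *move repair*. Here the repair forbids moves of designated players, while the effects of moves and the choices of all other players stay as they are. We consider requirements that every play must satisfy, and we ask whether any repair exists, without a budget on rules or cost.

A legal rule can read the current position but not the history of the play. A move repair is therefore a winning strategy whose only memory consists of the fluents that the repair adds. If this limit on memory never matters, repair reduces to solving a game. One might expect many requirements for which the limit does matter but can still be handled efficiently. We show that, apart from a boundary effect at the first move, there are none unless P = NP.

Our contributions are the following.

- A general hardness theorem, which derives NP-hardness from one finite counterexample (Theorem 1).
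- A dichotomy for every regular requirement and every memory bound, on explicit graphs and on ground descriptions (Theorems 2 and 3). If memory is allowed, the initial state must not be revisited. If infinite plays are also allowed, memory updates read only the current state.
- An effective criterion for terminating requirements without new fluents (Theorem 4).
- A dichotomy for bounded-memory strategies in turn-based ω-regular games with silent edges (Theorem 5).

**Related work.** Jobstmann, Griesmayer, and Bloem (2005) treat program repair as the search for a memoryless strategy and prove this search NP-complete. Similar results are known for social laws (van der Hoek, Roberts, and Wooldridge 2007) and for multi-dimensional energy games (Chatterjee et al. 2010). Each uses a reduction designed for its own class of objectives. The closest classification we know is the trichotomy for regular simple paths of Bagan, Bonifati, and Groz (2020), which corresponds to finite plays with no opponent and no memory.

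Another line of work determines how much memory an objective needs in the worst case (Dziembowski, Jurdziński, and Walukiewicz 1997; Colcombet, Fijalkow, and Horn 2014; Casares and Ohlmann 2024, 2025; Newman and Plummer 2026). Theorem 5 shows that this quantity is also the threshold of tractability. The conditions in Theorem 4 adapt the totally ordered residuals and progress consistency used in that literature (Bouyer et al. 2022).

Our reduction uses the long code (Bellare, Goldreich, and Sudan 1998) in the manner of hardness proofs for hypergraph colouring (Dinur, Regev, and Smyth 2005; Guruswami and Lee 2018). Inserting a silent exchange of choices between moves, as we do for Theorem 5, is a device also used by Ohlmann (2023).

**Outline.** Section 2 gives the background. Section 3 defines move repair and states the results. Section 4 presents the encoding behind the lower bounds, and Section 5 classifies some common requirements. Section 6 concludes. Proofs that are only sketched in the text are given in full in the Appendix.

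## 2 Preliminaries

We assume familiarity with logic programs and finite automata. We write $[n]$ for $\{1,\dots,n\}$.

### 2.1 Game Description Language

A *game description* (GD) is a valid ground GDL program. Its states are sets of *fluents*, that is, base propositions. The predicate `init` gives the initial state, `legal` the available moves, `next` the successor under a joint move, and `terminal` the final states. Rule bodies access the state through `true` and the joint move through `does`. We allow auxiliary predicates, and we assume that `legal` occurs in no rule body. A game is *playable* if every player has a legal move in every reachable non-terminal state.

### 2.2 Requirements and Strategies

Let $\Sigma$ be the set of valuations of finitely many propositions. A *requirement* is a set $W\subseteq\Sigma^+\cup\Sigma^\omega$. It is *regular* if its finite part is regular and its infinite part is ω-regular. It is *terminating* if $W\subseteq\Sigma^+$. An LTLf formula (De Giacomo and Vardi 2013), and in particular a GTL formula together with termination, defines a terminating regular requirement. An LTL formula defines a regular one.

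**Definition 1.** An *arena* consists of:

- a finite set $S$ of states, an initial state $s_0$, and a labelling $\lambda:S\to\Sigma$;
- a set of terminal states;
- a finite set $\mathit{Act}(s)$ of actions for each state $s$, empty if $s$ is terminal;
- a nonempty set $\mathit{post}(s,a)\subseteq S\setminus\{s_0\}$ for each $a\in\mathit{Act}(s)$.

A *dead end* is a non-terminal state without actions.

A *strategy* chooses an action $a$ after each history whose last state $s$ has one. The opponent then chooses a state in $\mathit{post}(s,a)$. A *play* is a maximal path from $s_0$ obtained in this way, and its *trace* is its sequence of labels. The strategy *wins* if no play stops in a dead end and every trace is in $W$.

A *$k$-state strategy* has a memory $m\in[k]$ with a fixed initial value. At state $s$ it chooses $\mathit{act}(m,s)$, and on moving to $s'$ it changes its memory to $\mathit{upd}(m,s,s')$. It is *state-driven* if the update does not depend on $s'$, and *positional* if $k=1$. A finite-memory strategy can be made state-driven, with the same plays, by additionally storing the previous state.

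**Fact 1** (Büchi and Landweber 1969; see Grädel, Thomas, and Wilke 2002). For a fixed regular requirement, the existence of a winning strategy is decidable in time polynomial in the arena. If one exists, then one with finite memory exists.

To obtain this form from the usual one, pad terminating plays with an end marker and send dead ends to a losing sink.

### 2.3 Constraint Graphs

A *constraint graph* is a bipartite multigraph $(U,V,E)$ without isolated vertices, with a relation $C_e\subseteq[R]^2$ on each edge. A labelling $\ell:U\cup V\to[R]$ *satisfies* $e=(u,v)$ if $(\ell(u),\ell(v))\in C_e$. The *value* of the graph is the largest fraction of edges that one labelling satisfies.

**Fact 2** (Arora et al. 1998; Raz 1998; see Feige 1998 for bounded degree). For every $\varepsilon>0$ there are constants $R$ and $D$ for which it is NP-hard to distinguish value $1$ from value at most $\varepsilon$ in constraint graphs with $R$ labels and maximum degree $D$.

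## 3 The Move Repair Problem

### 3.1 Problem Definition

An instance consists of a GD $G$, a set $P$ of players, and an interpretation of each proposition by an atom of $G$ that is evaluated on states. These atoms are not `legal` atoms. Unless stated otherwise, $G$ has a *start fluent*, which holds initially and has no next rule.

**Definition 2.** A *move repair with $b$ fluents* does the following:

1. It adds $b$ new fluents, with initial values and next rules for them.
2. It replaces the legal rules of the players in $P$ by any number of rules over old and new fluents.

In every reachable non-terminal state, each move that is legal after the repair must be legal in $G$. The repair is a *solution* for $W$ if the resulting game is playable and all its plays have their traces in $W$. It is *state-driven* if the new next rules do not depend on `does`.

The case $b=0$ keeps the fluents fixed, as He et al. (2025) do.

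**Example 1.** Consider the following game, with domain declarations and goals omitted.

```
role(p).  init(at(start)).  terminal :- true(at(out)).
legal(p,go)     :- not true(at(hall)).
legal(p,visit)  :- true(at(hall)).
legal(p,leave)  :- true(at(hall)).
next(at(door))  :- true(at(start)).
next(at(hall))  :- true(at(door)).
next(at(hall))  :- true(at(vault)).
next(at(vault)) :- does(p,visit).
next(at(out))   :- does(p,leave).
```

Let $P=\{p\}$, and require every play to visit the vault and terminate. There is no solution without new fluents: keeping `visit` permits an infinite play, and removing it makes the vault unreachable. One fluent that records the visit suffices.

The *arena of $(G,P)$* has the reachable states of $G$ as its states. An action is a legal joint move of $P$. Its successors are the states produced by the legal replies of the other players. A non-terminal state in which some player has no legal move is a dead end.

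**Proposition 1.** A solution with $b$ fluents exists iff a $2^b$-state strategy wins the arena of $(G,P)$. The same holds for state-driven solutions and strategies.

*Proof.* Identify memory values with valuations of the new fluents. Given a solution, select one remaining joint move of $P$ in each reachable non-terminal state. For each successor in the arena, select one reply that produces it, and use the resulting update of the new fluents. All plays of this strategy are plays of the repaired game.

Conversely, write out the tables of a strategy as rules. Each body specifies a complete state and, for updates that are not state-driven, a joint move. ∎

### 3.2 Complexity Results

Theorems 1–3 hold in each of two settings.

- **(F)** The requirement is terminating and regular. All $k$-state strategies and all move repairs are allowed.
- **(S)** The requirement is arbitrary. Only state-driven $k$-state strategies and repairs are allowed.

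For positional strategies, and for repairs without new fluents, (S) imposes no restriction. In either setting we consider two problems, with $W$, $k$ and $b$ fixed:

- $\mathrm{WIN}(W,k)$: is a given arena won by an allowed $k$-state strategy?
- $\mathrm{REP}(W,b)$: does a given instance have an allowed solution with $b$ fluents?

Positional strategies have one limitation that is easy to test. If a state can occur immediately after the first move, they must treat every later visit as though it were that first one.

**Definition 3.** A winning strategy with first action $a_0$ is *anchored* if, for every play $s_0s_1\dots$ and every $t\ge1$ with $s_t\in\mathit{post}(s_0,a_0)$,
$$\lambda(s_0)\lambda(s_t)\lambda(s_{t+1})\cdots\in W.$$
If $s_0$ is terminal, every winning strategy counts as anchored.

A positional winning strategy is anchored, because $s_0s_ts_{t+1}\dots$ is another of its plays.

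**Definition 4.** For $k\ge2$, a requirement is *$k$-tame* if every arena with a winning strategy is won by an allowed $k$-state strategy. It is *$1$-tame* if every arena with an anchored winning strategy is won positionally.

**Theorem 1.** In setting (F) or (S), suppose that some arena is won by a finite-memory strategy $\sigma$ but by no allowed $k$-state strategy. Suppose also that $k\ge2$ or that $\sigma$ is anchored. Then it is NP-hard to distinguish

- arenas won by a state-driven two-state strategy, or by a positional strategy if $\sigma$ is anchored, from
- arenas won by no allowed $k$-state strategy.

We prove this in Section 4. In setting (S), the requirement need not be regular or even decidable. As an illustration, the five states of Example 1 establish NP-hardness of positional winning for "eventually $p$, and terminate".

**Theorem 2.** Let $W$ be regular and $k\ge1$, in setting (F) or (S). If $W$ is $k$-tame, then $\mathrm{WIN}(W,k)$ is in P. Otherwise it is NP-complete.

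*Proof.* (Membership) A $k$-state strategy has polynomial size and can be checked in polynomial time against a fixed automaton for $W$. Hence the problem is in NP.

Suppose that $W$ is $k$-tame. For $k\ge2$, the problem is to decide whether any winning strategy exists, and Fact 1 applies.

For $k=1$, the problem is to decide whether an anchored winning strategy exists. This is trivial if $s_0$ has no action. Otherwise, try each first action $a_0$, delete the other actions at $s_0$, and mark the states in $\mathit{post}(s_0,a_0)$. On marked traces, Definition 3 is a fixed condition expressible in monadic second-order logic. It is therefore a fixed regular requirement, and Fact 1 applies again.

(Hardness) If $W$ is not $k$-tame, take an arena that witnesses this. By Fact 1, applied to the marked requirement when $k=1$, its winning strategy can be chosen to have finite memory. Apply Theorem 1. ∎

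**Theorem 3.** Let $W$ be regular and $b\ge0$, in setting (F) or (S). If $W$ is $2^b$-tame, then $\mathrm{REP}(W,b)$ is in EXPTIME. Otherwise it is NEXPTIME-complete, even when $|P|=1$.

*Proof (Sketch).* The upper bounds follow by constructing the arena. For hardness, we apply the encoding of Section 4 to an exponentially large constraint graph whose neighbourhoods are computed by auxiliary predicates. ∎

For $k=1$ and $b=0$, Theorems 2 and 3 also hold when the initial state can be revisited. For each initial action, delete the other actions at $s_0$ and make a fresh copy of $s_0$ the initial state. A positional winning strategy exists iff one exists in one of these arenas.

For terminating requirements, $1$-tameness has an explicit form. Write $W_u=\{v\in\Sigma^+\mid uv\in W\}$.

**Theorem 4.** A terminating requirement $W$ is $1$-tame iff the following hold for all words $u,u'$ of length at least $3$ that have the same first letter and the same last letter:

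- **(C1)** $W_u\subseteq W_{u'}$ or $W_{u'}\subseteq W_u$.
- **(C2)** If $u$ is a prefix of $u'$, then $W_{u'}\subseteq W_u$.

Given a deterministic finite automaton for $W$, these conditions can be checked in polynomial time.

*Proof (Sketch).* A failure of (C1) gives an arena with two merging paths, and a failure of (C2) gives one with a loop. If both conditions hold, we play at each state as an anchored strategy does after its most demanding history. Condition (C2) lets us break ties without creating a cycle. ∎

Our last result concerns the model commonly used to study memory. A *graph game* is a finite directed graph without sinks, with an initial vertex, in which each vertex belongs to Eve or Adam. Each edge carries a letter or is silent, and no cycle is entirely silent. The owner of the current vertex chooses an edge. Eve wins if the resulting word lies in the *objective* $W\subseteq\Sigma^\omega$.

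Fix one of three conventions for memory updates: they read every edge, they occur only on non-silent edges, or they read only the letters produced. For ω-regular $W$, let $\mathrm{mem}(W)$ be the least $k$ such that $k$ states suffice in every graph game that Eve wins. This number is at most the size of a deterministic parity automaton for $W$.

**Theorem 5.** Let $W\subseteq\Sigma^\omega$ be any objective. If Eve wins some graph game with finite memory but not with $k$ states, then it is NP-hard to distinguish graph games that she wins positionally from those that she cannot win with $k$ states.

Consequently, for ω-regular $W$, deciding whether Eve wins a graph game with $k$ states is in P if $k\ge\mathrm{mem}(W)$, and NP-complete otherwise.

*Proof (Sketch).* Between consecutive moves we insert a silent round of the device constructed in Section 4. In a positive instance, this round carries Eve's memory for her. In a negative instance, Adam can force all such rounds that lead to a given vertex through one bottleneck. ∎

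Thus, unless P = NP, no polynomial algorithm can always save even one state over the worst-case bound $\mathrm{mem}(W)\ge 2$, even when it is promised that a positional strategy wins.

## 4 Encoding

We prove Theorem 1 by adding to the given arena a component that has no effect on its traces. If a constraint graph is satisfiable, a strategy can store information in this component. If the graph has small value, the opponent can make the component useless.

### 4.1 Selectors

**Definition 5.** A *selector* $H=(Y,\mathcal O)$ is a finite nonempty set $Y$ of points, with a nonempty family $\mathcal O(y)$ of nonempty subsets of $Y$ for each point $y$. These subsets are the *options* of $y$. A *trap* is a nonempty set $Z\subseteq Y$ that meets every option of every $y\in Z$.

- $H$ is *$M$-steerable* if there is a map $\chi:Y\to[M]$ such that every point has, for every $i\in[M]$, an option contained in $\chi^{-1}(i)$.
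- $H$ is *$c$-sticky* if every map $Y\to[c]$ is constant on some trap.

**Lemma 1.** Fix $M,R,D$ and $c\ge2$. From a constraint graph with $R$ labels and maximum degree $D$, one can construct in polynomial time a selector that is $M$-steerable if the value is $1$, and $c$-sticky if the value is at most $1/c^2$.

*Proof.* The points are the pairs $(u,f)$ with $u\in U$ and $f:[R]\to[M]$.

For $u\in U$, let $B(u)$ be the subgraph formed by all edges incident with a neighbour of $u$. For each labelling $\ell$ of $B(u)$ that satisfies all its edges, and each $i\in[M]$, every point $(u,f)$ has the option
$$O(\ell,i)=\{(u',f')\mid u'\in U\cap B(u),\ f'(\ell(u'))=i\}.$$
If $B(u)$ has no such labelling, each point $y=(u,f)$ has the single option $\{y\}$. The number and size of the options of a point are bounded by constants.

If a labelling $\ell^*$ satisfies the whole graph, put $\chi(u,f)=f(\ell^*(u))$. The options obtained from the restrictions of $\ell^*$ show that the selector is $M$-steerable.

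Now suppose that a colouring $\kappa:Y\to[c]$ is constant on no trap. We show that the value exceeds $1/c^2$. No singleton is a trap, so every $B(u)$ has a satisfying labelling. For $u\in U$ and $j\in[c]$, define
$$\Lambda_j(u)=\{a\in[R]\mid \text{for some } i\in[M],\text{ no point }(u,f)\text{ of colour }j\text{ has }f(a)=i\}.$$

*Claim 1. For each $u$ there is a colour $j(u)$ with $|\Lambda_{j(u)}(u)|<c$.*

Otherwise we can choose distinct labels $a_j\in\Lambda_j(u)$ for $j\in[c]$, with witnesses $i_j$. Take a function $f$ with $f(a_j)=i_j$ for all $j$. Then $(u,f)$ has none of the $c$ colours, which is impossible.

*Claim 2. For each $v\in V$ and $j\in[c]$, some labelling $\ell_{v,j}$ satisfies all edges at $v$ and has $\ell_{v,j}(u)\in\Lambda_j(u)$ for every neighbour $u$ of $v$.*

Let $Z$ be the set of points $(u,f)$ of colour $j$ with $u$ adjacent to $v$. Some point over a neighbour of $v$ has an option $O(\ell,i)$ disjoint from $Z$. This is immediate if $Z$ is empty, and otherwise holds because $Z$ is not a trap. The labelling $\ell$ satisfies all edges at $v$. For each neighbour $u$ of $v$, disjointness says that no point $(u,f)$ of colour $j$ has $f(\ell(u))=i$. Take $\ell_{v,j}=\ell$.

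Finally, choose a colour $j$ such that at least a $1/c$ fraction of the edges $(u,v)$ have $j(u)=j$. Label each $v$ by $\ell_{v,j}(v)$. Label each $u$ by a uniformly random element of $\Lambda_j(u)$, which is nonempty by Claim 2. By the two claims, an edge with $j(u)=j$ is satisfied with probability greater than $1/c$. The value therefore exceeds $1/c^2$. ∎

### 4.2 The Product Arena

Let $A$ and $\sigma$ be as in Theorem 1. We may assume that $\sigma$ is state-driven, with memory $[M]$. The initial state has an action, since otherwise a positional strategy would win. Let $a_0$ be the first action of $\sigma$, and put $I=\mathit{post}(s_0,a_0)$.

**Definition 6.** The arena $A\otimes H$ has the initial state $s_0$ and the states $(s,y)$ with $s\ne s_0$ and $y\in Y$.

- The initial state has one action, with successor set $I\times Y$.
- The actions at $(s,y)$ are the pairs $(a,O)\in\mathit{Act}(s)\times\mathcal O(y)$, with successor set $\mathit{post}(s,a)\times O$.
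- Labels and terminal states are inherited from $A$.

**Lemma 2.** If $H$ is $M$-steerable, then a state-driven two-state strategy wins $A\otimes H$. If $\sigma$ is also anchored, then a positional strategy wins.

*Proof.* Let $\chi$ witness steerability. To *follow $m$* at $(s,y)$ means to choose the action $\mathit{act}(m,s)$ of $\sigma$, together with an option contained in $\chi^{-1}(\mathit{upd}(m,s))$.

Let $m_1$ be the memory of $\sigma$ after the first move. Follow $m_1$ at time $1$, and follow $\chi(y)$ at all later times. Two memory states suffice to tell time $1$ from the other times. From time $2$ on, $\chi(y)$ equals the memory of $\sigma$. Every play therefore projects to a play of $\sigma$.

Now let $\sigma$ be anchored, and let $N(s)$ be the set of memory values with which $\sigma$ can reach $s$. At a state $(s,y)$ with $N(s)\neq\emptyset$, follow $\chi(y)$ if it belongs to $N(s)$, and a fixed element of $N(s)$ otherwise. Elsewhere choose arbitrarily. This strategy is positional.

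At time $1$ it follows some $m\in N(s)$ with $s\in I$, and from then on it simulates $\sigma$ exactly. Its projected play from time $1$ is thus a suffix of a play of $\sigma$, beginning in $I$. It meets no dead end, and the full trace is in $W$ by Definition 3. ∎

**Lemma 3.** There is a constant $c\ge 2$, depending only on $A$, $W$ and $k$, such that no allowed $k$-state strategy wins $A\otimes H$ when $H$ is $c$-sticky.

*Proof.* Suppose that an allowed $k$-state strategy $\rho$ wins $A\otimes H$. We assign each point a *type* from a set that does not depend on $H$, and choose $c$ at least as large as that set. Some trap $Z$ then consists of points of a single type. From it we construct an allowed $k$-state strategy $\tau$ that wins $A$, contradicting the choice of $A$.

*Setting (S).* The type of $y$ records, for each memory value $m$ and each state $s\neq s_0$ with actions, two things: the first component of the action of $\rho$ at $(s,y)$, and the resulting memory value. The latter is well defined because $\rho$ is state-driven.

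Let $\tau$ start with $a_0$ and with the initial memory and update of $\rho$. Afterwards it uses the common type of $Z$. Each play of $\tau$ lifts to a play of $\rho$ with the same memory values: begin at any point of $Z$, and always continue with a point of $Z$ in the option chosen by $\rho$. Lifting preserves labels, terminal states and dead ends. Hence $\tau$ wins.

*Setting (F).* An update may now depend on the next point, so we use a different notion of type. Fix a deterministic automaton for $W$, with state set $Q$ and transition function $\delta$.

Call a triple $(m,s,y)$ *finite* if every maximal path of $\rho$ from $(s,y)$ with memory $m$ ends in a terminal state. By König's lemma these paths have a maximum length, the *height* of the triple. Let $\theta_y(m,s)$ be empty if the triple is not finite. Otherwise let it be the set of $q\in Q$ from which the traces of all these paths, including the first letter $\lambda(s)$, are accepted. The type of $y$ is the function $\theta_y$. Write $\theta$ for the common type on $Z$.

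Consider a pair $(m,s)$ with $s$ non-terminal and $\theta(m,s)\ne\emptyset$. Choose $y\in Z$ that minimises the height of $(m,s,y)$, and call this minimum $h(m,s)$. For terminal $s$, put $h(m,s)=0$. Let $(a,O)$ be the action of $\rho$ at this triple, and choose $y'\in O\cap Z$.

The strategy $\tau$ plays $a$. On moving to $s'$, it takes the memory $m'$ that $\rho$ takes on moving to $(s',y')$. Since $y$ and $y'$ have the same type,
$$q\in\theta(m,s)\ \Longrightarrow\ \delta(q,\lambda(s))\in\theta(m',s'),\qquad\text{and}\qquad h(m',s')<h(m,s).$$

At $s_0$, let $\tau$ play $a_0$ and copy the updates of $\rho$ towards $I\times\{y_1\}$, for a fixed $y_1\in Z$. All other choices of $\tau$ are arbitrary.

Because $\rho$ wins, the automaton state after reading $\lambda(s_0)$ belongs to $\theta(m,s)$ at time $1$. By the implication above, the automaton state before reading $\lambda(s)$ belongs to $\theta(m,s)$ at every later time too. In particular, no dead end is reached. The decreasing value of $h$ forces the play to end in a terminal state, where the invariant says that the trace is accepted. Hence $\tau$ wins. ∎

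*Proof of Theorem 1.* The arena $A$, the memory size $M$ and the constant $c$ of Lemma 3 are fixed. Apply Fact 2 with $\varepsilon=1/c^2$, construct $H$ by Lemma 1, and output $A\otimes H$. Lemmas 2 and 3 give the two cases. ∎

## 5 Case Study

We apply Theorem 4 to some LTLf requirements, without new fluents. Playability and termination are required throughout. We write $\mathsf G$ for "always", $\mathsf F$ for "eventually" and $\mathsf X$ for weak next.

**Tame requirements.** Consider $\mathsf G\varphi$, where $\varphi$ is a GTL formula with no nested $\mathsf X$. If $u$ already contains a violation, then $W_u$ is empty. Otherwise $W_u$ depends only on the last letter of $u$. Both conditions follow. This covers termination alone, state invariants such as the turn-taking constraint that He et al. (2025) use for Tic-Tac-Toe, and persistence of marks.

For "$p$ holds in the final state", all sets $W_u$ are equal. For $\mathsf G(p\to\mathsf Gq)$, they form a chain of three sets and can only shrink as $u$ grows.

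**Hard requirements.** For $\mathsf Fp$, take $u=\emptyset\,\emptyset\,\emptyset$ and $u'=u\,\{p\}\,\emptyset$. The one-letter continuation $\emptyset$ is accepted after $u'$ but not after $u$, so (C2) fails.

The same continuation refutes (C2) for $\mathsf G(p\to\mathsf{XX}q)$ and $\mathsf G(p\to\mathsf Fq)$, using $u=\emptyset\,\{p\}\,\emptyset$ and $u'=u\,\{q\}\,\emptyset$. For $\mathsf Gp\vee\mathsf Gq$, the words $\{p,q\}\{p\}\{p,q\}$ and $\{p,q\}\{q\}\{p,q\}$ refute (C1).

**Summary.**

| Requirement | Explicit arena | Ground description |
|---|---|---|
| $\mathsf Gp$ | in P | in EXPTIME |
| $\mathsf G(p\to\mathsf Xq)$ | in P | in EXPTIME |
| $\mathsf G(p\to\mathsf Gq)$ | in P | in EXPTIME |
| $p$ in the final state | in P | in EXPTIME |
| $\mathsf Fp$ | NP-complete | NEXPTIME-complete |
| $\mathsf G(p\to\mathsf{XX}q)$ | NP-complete | NEXPTIME-complete |
| $\mathsf G(p\to\mathsf Fq)$ | NP-complete | NEXPTIME-complete |
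| $\mathsf Gp\vee\mathsf Gq$ | NP-complete | NEXPTIME-complete |

## 6 Conclusion

In settings (F) and (S), we classified the existence of move repairs for every regular requirement and every fixed number of new fluents. Either the problem reduces to solving games without a memory bound, or it is complete for the corresponding nondeterministic class. In graph games with silent edges, the boundary is exactly the memory of the objective.

Several questions remain. The classification does not cover edit costs, or requirements that only some play must meet, such as weak winnability. We gave a decision procedure for tameness only for terminating regular requirements with $k=1$. Finally, the descriptions in the lower bound of Theorem 3 use auxiliary predicates and polynomially many players. We have not shown that bound for the restricted form of He et al. (2025).

## A Proofs of Theorems

### Proof of Theorem 3

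(Membership) The arena of $(G,P)$ can be constructed in exponential time. Apply Proposition 1 and Theorem 2.

(Hardness) We first obtain a succinct version of Fact 2, starting from the doubly explicit PCP of Jeronimo and Wu (2023). It states that there are constants $q$ and $\eta>0$ such that every NEXPTIME language reduces to exponentially large systems of $q$-ary Boolean constraints, with these properties:

- For a positive input, the system is satisfiable.
- For a negative input, every assignment violates at least an $\eta$ fraction of the constraints.
- In time polynomial in the input, one can compute a constraint from its index, the number of constraints containing a given variable, the $i$-th such constraint, and the position of a given constraint in that list.

We apply three standard transformations.

1. Replace each variable by one copy per occurrence, and impose equalities along a bounded-degree expander on the copies (Papadimitriou and Yannakakis 1991). For $t$ copies, use the graph of Gabber and Galil (1981) on $\lceil\sqrt t\rceil^2$ vertices, identify indices modulo $t$, and repeat edges a constant number of times to obtain edge expansion at least $1$. Each variable now has boundedly many occurrences, and the gap remains constant.
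2. Form the incidence graph of constraints and variables. An edge requires the constraint to receive a satisfying assignment that agrees with the value of the variable. This constraint graph has bounded degree. Its value is $1$ for positive inputs and bounded away from $1$ for negative inputs.
3. Take a constant parallel power. By Raz (1998), this reduces the value for negative inputs to any prescribed $\varepsilon>0$. The degree and the number of labels remain constant.

Each transformation is local. The vertices of the final graph therefore have names of polynomial length. In polynomial time we can recognise names, produce a vertex of $U$, and list the edges at a vertex together with their relations.

Suppose that $W$ is not $2^b$-tame. Choose $A$ and $\sigma$ as in the proof of Theorem 2, choose $c$ by Lemma 3, and set $\varepsilon=1/c^2$. Let $H$ be the selector that Lemma 1 gives for the graph above. Its points have names of polynomial length $n$. The options of a point depend only on a neighbourhood of radius two, so they can be listed in polynomial time.

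We describe $A\otimes H$ in GDL. There is one fluent for each state of $A$, and $n$ fluents store a point. The fluent for $s_0$ is the start fluent. The players are $p$, an opponent, and $n$ set-up players, with $P=\{p\}$.

- In the initial state, $p$ has one move. The opponent chooses a state in $I$, and each set-up player chooses one bit. A string that names no point is replaced by a fixed point.
- In a state $(s,y)$, the set-up players have one move each. Player $p$ chooses $a\in\mathit{Act}(s)$ and the index of an option $O\in\mathcal O(y)$. The opponent chooses two numbers from a sufficiently large constant range. Read modulo $|\mathit{post}(s,a)|$ and $|O|$, they determine the successor.

The propositions and `terminal` are defined from the state of $A$, and every player has goal value $100$. Legal moves and successors are computed by circuits that can be constructed in polynomial time. We write these circuits as stratified ground rules, with one auxiliary atom per gate.

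The arena of this description is the reachable part of $A\otimes H$. By Proposition 1 and Lemmas 1–3, a solution exists iff the input is positive. ∎

### Proof of Theorem 4

(Necessity) Suppose that (C1) fails, with $v\in W_u\setminus W_{u'}$ and $v'\in W_{u'}\setminus W_u$. Take two paths spelling $u$ and $u'$ that share only their first state $s_0$ and their last state $x$. The single action at $s_0$ lets the opponent choose the path. At $x$, two actions lead to paths spelling $v$ and $v'$, each ending in a terminal state. Remembering the opponent's choice wins, and no positional strategy does.

Suppose that (C2) fails, with $u'=uw$ and $v\in W_{u'}\setminus W_u$. Take a path spelling $u$ that ends in a state $x$. One action at $x$ enters a cycle that spells $w$ and returns to $x$. The other enters a path that spells $v$ and terminates. Taking the cycle exactly once wins. A positional strategy either cycles forever or produces $uv\notin W$.

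Since $|u|,|u'|\ge3$, in both arenas the successors of $s_0$ occur only at time $1$. The winning strategies are therefore anchored, and $W$ is not $1$-tame.

(Sufficiency) Assume (C1) and (C2), and let $\sigma$ be an anchored winning strategy. The case of a terminal initial state is trivial. Otherwise let $a_0$ be the first action, $I=\mathit{post}(s_0,a_0)$, and $\alpha=\lambda(s_0)$.

For any path $h=s_0s_1\dots s_n$ of the arena with $s_1\in I$, define its *obligation*
$$\mathit{Ob}(h)=\bigcap_{1\le t\le n,\ s_t\in I}W_{\alpha\lambda(s_t)\cdots\lambda(s_n)}.$$
Put $J(s)=W_{\alpha\lambda(s)}$ for $s\in I$, and $J(s)=\Sigma^+$ otherwise. Then $\mathit{Ob}(h)$ is the intersection of $J(s_n)$ with sets $W_u$ for which $|u|\ge3$ and $u$ begins with $\alpha$ and ends with $\lambda(s_n)$. We use three properties.

1. We have $\mathit{Ob}(hs')=F_{s'}(\mathit{Ob}(h))$ for the monotone map $F_{s'}(X)=\{v\in J(s')\mid\lambda(s')v\in X\}$.
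2. By (C1), obligations of paths that end in the same state are comparable.
3. By (C2), if $h'$ extends $h$ and ends in the same state, then $\mathit{Ob}(h')\subseteq\mathit{Ob}(h)$.

As $W$ is terminating, $\sigma$ has finitely many histories by König's lemma. For each non-terminal state $s\ne s_0$ that $\sigma$ reaches, consider the histories of $\sigma$ that end in $s$ and have the least obligation. Let $h_s$ be a longest one. Define a positional strategy by $\tau(s_0)=a_0$ and $\tau(s)=\sigma(h_s)$. Every state reached by $\tau$ is reached by $\sigma$, so $\tau$ meets no dead end.

*Finite plays of $\tau$ satisfy $W$.* We claim that $\mathit{Ob}(h_s)\subseteq\mathit{Ob}(g)$ for each history $g$ of $\tau$ that ends in a non-terminal state $s\neq s_0$. After one step, $g$ is also a history of $\sigma$, so the claim holds. For the inductive step, $h_ss'$ is a history of $\sigma$. Minimality and property 1 give
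$$\mathit{Ob}(h_{s'})\subseteq\mathit{Ob}(h_ss')\subseteq\mathit{Ob}(gs').$$
If instead $s'$ is terminal, then $\lambda(s')\in\mathit{Ob}(h_s)$ because $\sigma$ is anchored. Hence $\lambda(s')\in\mathit{Ob}(g)$, and the term $t=1$ shows that the trace of $gs'$ is in $W$. Plays of a single step are plays of $\sigma$.

*All plays of $\tau$ are finite.* Suppose that $\tau$ reaches a cycle $r_1,\dots,r_d$, with indices read modulo $d$. Put $X_i=\mathit{Ob}(h_{r_i})$. Minimality gives $X_{i+1}\subseteq F_{r_{i+1}}(X_i)$ for every $i$.

Let $h'$ be $h_{r_{i+1}}$ extended by one full turn of the cycle. Composing these inclusions around the cycle, and then using property 3, gives
$$F_{r_{i+1}}(X_i)\subseteq\mathit{Ob}(h')\subseteq X_{i+1}.$$
Thus the history $h_{r_i}r_{i+1}$ of $\sigma$ has the least obligation at $r_{i+1}$. Since we chose longest histories, $|h_{r_{i+1}}|>|h_{r_i}|$ for every $i$. This is impossible on a cycle, so $\tau$ wins.

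(Decidability) Extend the automaton for $W$ to record the first letter, the last letter, and the length up to $3$. Conditions (C1) and (C2) then amount to polynomially many tests of reachability and of inclusion between languages of deterministic automata. ∎

### Proof of Theorem 5

Let $\Gamma$ be a graph game with edge set $E$ and initial vertex $v_0$. Suppose that Eve wins it with a strategy $\sigma$ with memory $[M]$, but not with $k$ states. Let $e_0$ be a formal extra edge with head $v_0$, and define $\mathit{upd}(i,e_0)$ to be the initial memory of $\sigma$. Put $c=(|E|+1)Mk$. By Fact 2 and Lemma 1, every NP language reduces to selectors $H=(Y,\mathcal O)$ that are $M$-steerable for positive inputs and $c$-sticky for negative inputs.

We construct a graph game $\Gamma'$. In the table, $i,i'\in[M]$, and $w$ is the head of $e$.

| Vertex | Owner | Successors |
|---|---|---|
| $(v,i)$ | the owner of $v$ | $[e,i]$ for each edge $e$ leaving $v$ |
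| $[e,i]$ | Adam | $[e,i,y]$ for $y\in Y$ |
| $[e,i,y]$ | Eve | $[e,i,y,O]$ for $O\in\mathcal O(y)$ |
| $[e,i,y,O]$ | Adam | $\langle w,y'\rangle$ for $y'\in O$ |
| $\langle w,y'\rangle$ | Eve | $(w,i')$ for each $i'$ |

An edge in the first row has the label of $e$. All other edges are silent, and the initial vertex is $[e_0,1]$. Each cycle projects to a closed walk in $\Gamma$, so no cycle is entirely silent.

*Positive inputs.* Let $\chi$ witness steerability. At her vertices $(v,i)$, Eve plays as $\sigma$ does with memory $i$. At $[e,i,y]$ she chooses an option contained in $\chi^{-1}(\mathit{upd}(i,e))$. At $\langle w,y'\rangle$ she chooses $i'=\chi(y')$. This positional strategy simulates $\sigma$ and wins.

*Negative inputs.* Suppose that a $k$-state strategy $\rho$ wins $\Gamma'$. For each of the $c$ triples $j=(e,i,m)$, let $O_j(y)$ be the option that $\rho$ selects if the play is at $[e,i]$ with memory $m$ and Adam chooses $y$. Put $X_j=\bigcup_{y\in Y}O_j(y)$.

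The sets $X_j$ have a common point $y^*$. Otherwise, colour each point by some $j$ for which it lies outside $X_j$. By stickiness, some trap $Z$ has a single colour $j$, so $Z\cap X_j=\emptyset$. But $O_j(y)\subseteq X_j$ meets $Z$ for every $y\in Z$, a contradiction.

For every triple $(e,i,m)$, we can therefore fix choices of Adam that lead from $[e,i]$ with memory $m$ to $\langle w,y^*\rangle$.

Define a strategy $\tau$ in $\Gamma$ whose memory at $v$ represents the memory of $\rho$ at $\langle v,y^*\rangle$. Its initial memory is obtained by following the fixed choices from $[e_0,1]$. The memory at $\langle v,y^*\rangle$ determines the next vertex $(v,i)$ and, if Eve owns $v$, her choice of edge. The strategy $\tau$ chooses the same edge. To update along an edge $e$ from $v$ to $w$, it simulates $\rho$ through the copy of $e$ and through Adam's fixed choices, up to $\langle w,y^*\rangle$.

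The strategy $\tau$ has $k$ states. All inserted edges are silent, so $\tau$ obeys the same update convention as $\rho$. Each of its plays spells the word of a play of $\rho$. Hence $\tau$ wins $\Gamma$, a contradiction.

Finally, let $W$ be ω-regular. Guessing and checking a strategy places the problem in NP. If $k\ge\mathrm{mem}(W)$, it coincides with solving a game with a fixed ω-regular objective, which takes polynomial time. If $k<\mathrm{mem}(W)$, some game is won by Eve but not with $k$ states. She wins that game with finite memory (Büchi and Landweber 1969), so the reduction applies. ∎
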